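# Sparse Markov Decision Processes without Multipliers: A Short Proof of the Sparse Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Lee, Choi, and Oh: an optimal policy of a Markov decision process (MDP) with sparse Tsallis entropy regularization satisfies the sparse Bellman equation. The proof completes one square and then examines the smallest entry of one vector. It quotes no earlier result and uses no derivatives, Lagrange multipliers, convex duality, visitation measures, or fixed point theorem. It also shows at which states the equation holds. The convergence and optimality of sparse value iteration and the performance error bound then follow in a few lines each.

## I. Introduction

Markov decision processes are often regularized so that the optimal policy keeps several good actions available. Shannon entropy leads to a softmax policy, which gives positive probability to every action. Lee, Choi, and Oh [1] showed that a quadratic Tsallis entropy leads instead to a sparsemax policy, which discards actions of low value. Their main theorem [1, Theorem 1] gives this policy and its value in closed form and is called the sparse Bellman equation. Their value iteration and Q-learning methods are built on it.

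Several routes to the equation are known. The original proof differentiates the objective and solves the Karush-Kuhn-Tucker (KKT) conditions. In [2], the KKT conditions are applied after a change of variables to visitation measures. Geist, Scherrer, and Pietquin [3] treat general regularizers by convex conjugacy and contraction mappings. The shortest earlier route we know, and the closest to ours, is through Ju and Lan [4, Proposition 2.2]. They compare a policy with its greedy policy using the performance difference lemma [5]. To obtain the closed form from [3] or [4], one must add the formula for projection onto the simplex, which is proved from the KKT conditions in [6], [7].

This paper proves the theorem directly from the definitions, in two steps. First, a completed square shows how much is lost at one state by departing from the sparsemax distribution. Second, the gain from switching to the sparsemax policy is shown to be nonnegative, and its zeros are shown to pass from each state to its successors.

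The ideas have a long history. Comparison with a greedy policy is Howard's policy improvement [8], and the argument about the smallest entry is the usual discrete minimum principle. The threshold form of the projection goes back at least to [9]. The inequality in Lemma 1 is a case of the Bregman lower bound on Fenchel-Young losses [10], and value gaps are related to Bregman divergences in [11]. The contribution here is an arrangement of these ideas that needs none of the surrounding theory. All proofs are in the Appendix.

## II. Background

### A. Markov Decision Processes

As in [1], an MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$, an initial distribution $d$, transition probabilities $T(s'|s,a)$, a reward $r(s,a)$, and a discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns a probability vector $\pi_s=\pi(\cdot|s)$ to each state. Its expected return is

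$$R(\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,\pi,\ s_0\sim d\Big],$$

and its transition matrix is $T_\pi(s'|s)=\sum_a\pi(a|s)T(s'|s,a)$.

A state is *reached* by $\pi$ if it ends a path $s_0,\dots,s_n$, $n\ge0$, with $d(s_0)>0$ and $T_\pi(s_{k+1}|s_k)>0$ for all $k<n$. In the notation of [1], these are the states with positive visitation $\rho_\pi(s)$.

### B. Tsallis Entropy Regularized Markov Decision Processes

A sparse MDP adds the bonus $\frac\alpha2(1-\pi(a_t|s_t))$ to each reward, where $\alpha>0$. Averaged over $a_t$, this bonus is $\alpha h(\pi_{s_t})$, where

$$h(q)=\tfrac12\big(1-\|q\|^2\big)$$

and $\|\cdot\|$ is the Euclidean norm. The value function and the objective are therefore

$$V_\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\alpha h(\pi_{s_t})\big)\,\Big|\,\pi,\ s_0=s\Big],\qquad J(\pi)=\sum_s d(s)V_\pi(s).$$

A policy is *optimal* if it maximizes $J$.

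## III. Sparse Markov Decision Processes

### A. Notations and Properties

For $x\in\mathbb R^{\mathcal S}$, let

$$Q_x(s,a)=r(s,a)+\gamma\sum_{s'}T(s'|s,a)x(s'),\qquad B_\pi x(s)=\langle\pi_s,Q_x(s,\cdot)\rangle+\alpha h(\pi_s).$$

Only two properties of $B_\pi$ are used:

$$V_\pi=B_\pi V_\pi,\qquad B_\pi x-B_\pi y=\gamma T_\pi(x-y).\tag{1}$$

The first comes from separating the term $t=0$ in $V_\pi$, and the second from subtraction. Inequalities between vectors are entrywise.

For $z\in\mathbb R^{\mathcal A}$, list the actions as $a_{(1)},a_{(2)},\dots$ so that their entries satisfy $z_{(1)}\ge z_{(2)}\ge\cdots$. Write $u_+=\max(u,0)$. Following [1], define

$$S(z)=\Big\{a_{(i)}:1+iz_{(i)}>\sum_{j=1}^i z_{(j)}\Big\},\qquad \tau(z)=\frac{\sum_{a\in S(z)}z_a-1}{|S(z)|},$$

$$p_a(z)=(z_a-\tau(z))_+,\qquad \operatorname{spmax}(z)=\frac12\sum_{a\in S(z)}\big(z_a^2-\tau(z)^2\big)+\frac12 .$$

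The sparsemax policy $\mu^x$ and the sparse Bellman operator $U$ are

$$\mu^x_s=p\big(Q_x(s,\cdot)/\alpha\big),\qquad Ux(s)=\alpha\operatorname{spmax}\big(Q_x(s,\cdot)/\alpha\big).$$

### B. Sparsemax Operation from a Completed Square

One lemma contains all that is needed about these formulas.

**Lemma 1.** *The vector $p(z)$ is a probability vector. Every probability vector $q$ satisfies*

$$\langle q,z\rangle+h(q)\le\operatorname{spmax}(z)-\tfrac12\|q-p(z)\|^2,$$

*with equality for $q=p(z)$.*

The proof is in Appendix A. Taking $z=Q_x(s,\cdot)/\alpha$ and multiplying by $\alpha$ gives, for all $x$, $\pi$, and $s$,

$$B_\pi x(s)+\frac\alpha2\|\pi_s-\mu^x_s\|^2\ \le\ Ux(s)\ =\ B_{\mu^x}x(s).\tag{2}$$

### C. Sparse Bellman Equation from a Minimum Principle

**Theorem 1** ([1, Theorem 1]). *Let $\pi$ be optimal, and let $Q_\pi(s,a)=r(s,a)+\gamma\sum_{s'}T(s'|s,a)V_\pi(s')$. For every state $s$ reached by $\pi$ and every action $a$,*

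$$\pi(a|s)=\Big(\frac{Q_\pi(s,a)}\alpha-\tau\Big(\frac{Q_\pi(s,\cdot)}\alpha\Big)\Big)_+,\qquad V_\pi(s)=\alpha\operatorname{spmax}\Big(\frac{Q_\pi(s,\cdot)}\alpha\Big).\tag{3}$$

*In particular, (3) holds for all states and actions if $\rho_\pi>0$ everywhere, as happens whenever $d$ has full support.*

The proof is in Appendix B. A policy that is optimal from every initial state is optimal for the uniform $d$, so it too satisfies (3) everywhere.

The statement in [1] does not mention reached states, but its proof divides by $\rho_\pi(s)$. The condition cannot be dropped. Take two absorbing states, two actions, and $r=0$, with $d$ concentrated on the first state. A policy that is uniform at the first state and deterministic at the second is optimal. At the second state the two action values are equal, so (3) would require the uniform distribution.

Theorem 1 thus covers every case established in [1]. Theorem 2 below adds that, for every $d$, some optimal policy satisfies (3) at all states.

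### D. Comparison to Existing Proofs

Each proof must reduce optimality to a problem at a single state and then solve that problem. Table I lists the tools used for the two tasks.

**Table I. Routes to the sparse Bellman equation**

| Route | Reduction to one state | Solution at that state |
|---|---|---|
| [1] | Derivative of $(I-\gamma T_\pi)^{-1}$, visitation measure, KKT theorem | Elimination of two families of multipliers |
| [2] | Change of variables to visitations, concavity, strong duality | KKT conditions |
| [3] with [6] | Convex conjugate, contraction, fixed point theorem, optimality of the fixed point | KKT conditions, three cases for the support, evaluation of the maximum |
| [4] with [6] | Greedy policy, performance difference lemma, visitation measure | As in the previous row |
| This paper | Greedy policy, smallest entry of a vector | One monotone function, one completed square |

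Compared with the closest route, the present proof removes the performance difference lemma, the visitation measure, the KKT theorem, and the case analysis. The square in (2) also makes a separate uniqueness argument unnecessary. The works [2]–[4] cover wider classes of regularizers, so the comparison concerns only the theorem of [1].

## IV. Sparse Value Iteration

Sparse value iteration is the recursion $x_{n+1}=Ux_n$. The next theorem contains [1, Theorem 3] and a converse to Theorem 1.

**Theorem 2.** *The operator $U$ has a unique fixed point $V_*$, and for every $x$,*

$$\|U^nx-V_*\|_\infty\le\gamma^n\|x-V_*\|_\infty .$$

*The policy $\mu^*=\mu^{V_*}$ satisfies $V_{\mu^*}=V_*\ge V_\pi$ for every $\pi$, so it is optimal for every $d$. It is the only policy that satisfies (3) at all states.*

The proof, in Appendix C, is the standard dynamic programming argument (compare [3]). The contraction property comes directly from (2), so the monotonicity and discounting lemmas of [1] are not needed.

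## V. Performance Error Bounds

The loss of return caused by regularization has a bound independent of the number of actions.

**Theorem 3** ([1, Theorem 4]). *If $\pi^*$ maximizes $R$ and $\pi^{sp}$ maximizes $J$, then*

$$R(\pi^*)-\frac{\alpha}{1-\gamma}\,\frac{|\mathcal A|-1}{2|\mathcal A|}\ \le\ R(\pi^{sp})\ \le\ R(\pi^*).$$

The proof, in Appendix D, compares the two objectives directly and involves no Bellman operator. This comparison is familiar for Shannon entropy; see, for example, [12].

## VI. Conclusion

The sparse Bellman equation follows from a completed square and a minimum principle. It holds at every state that an optimal policy reaches and can fail elsewhere. The same square gives the convergence and optimality of sparse value iteration, while the performance bound needs only the range of the regularizer.

## Appendix

### A. Sparsemax Operation

*Proof of Lemma 1.* Write $S$, $\tau$, $p$ for $S(z)$, $\tau(z)$, $p(z)$. On $(-\infty,z_{(1)}]$, the function $g(t)=\sum_a(z_a-t)_+$ decreases continuously and strictly from $\infty$ to $0$. Let $t$ be the point where $g(t)=1$.

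Since $g(z_{(i)})=\sum_{j\le i}z_{(j)}-iz_{(i)}$, the test defining $S$ says $g(z_{(i)})<1$, that is, $z_{(i)}>t$. Hence $S=\{a:z_a>t\}$ and $\sum_{a\in S}(z_a-t)=1$. So $t=\tau$, and $p$ is a probability vector with support $S$.

We have $z_a\le p_a+\tau$ for all $a$, with equality on $S$. The equality gives

$$\operatorname{spmax}(z)=\tfrac12\sum_{a\in S}p_a(p_a+2\tau)+\tfrac12=\tau+\tfrac12+\tfrac12\|p\|^2,$$

and the inequality gives

$$\langle q,z\rangle+h(q)\ \le\ \tau+\langle q,p\rangle+\tfrac12-\tfrac12\|q\|^2\ =\ \operatorname{spmax}(z)-\tfrac12\|q-p\|^2 .$$

Equality holds for $q=p$ because $p$ vanishes outside $S$. ∎

### B. Sparse Bellman Equation

*Proof of Theorem 1.* Let $\mu=\mu^{V_\pi}$ and $e=V_\mu-V_\pi$. By (1),

$$e=B_\mu V_\mu-B_\pi V_\pi=(B_\mu V_\pi-B_\pi V_\pi)+\gamma T_\mu e .$$

So by (2), for every $s$,

$$e(s)\ \ge\ \frac\alpha2\|\pi_s-\mu_s\|^2+\gamma\sum_{s'}T_\mu(s'|s)\,e(s').\tag{4}$$

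At a state where $e$ is smallest, (4) gives $\min e\ge\gamma\min e$. Hence $e\ge0$. Since $\pi$ is optimal, $\sum_sd(s)e(s)=J(\mu)-J(\pi)\le0$, so $e(s)=0$ wherever $d(s)>0$.

If $e(s)=0$, then all terms on the right of (4) vanish, because they are nonnegative. Thus $\pi_s=\mu_s$, and $e(s')=0$ whenever $T_\pi(s'|s)=T_\mu(s'|s)>0$. By induction along paths, $\pi_s=\mu_s$ at every reached state. This is the first equation of (3). At such a state, (1) and (2) give

$$V_\pi(s)=B_\pi V_\pi(s)=B_\mu V_\pi(s)=UV_\pi(s),$$

which is the second. ∎

### C. Convergence and Optimality of Sparse Value Iteration

This part uses the Banach fixed point theorem [13]: a map of a nonempty complete metric space into itself with Lipschitz constant less than one has exactly one fixed point.

*Proof of Theorem 2.* By (2) and (1),

$$Ux-Uy\le B_{\mu^x}x-B_{\mu^x}y=\gamma T_{\mu^x}(x-y)\le\gamma\|x-y\|_\infty\mathbf 1 .$$

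Exchanging $x$ and $y$ gives $\|Ux-Uy\|_\infty\le\gamma\|x-y\|_\infty$. So $U$ has a unique fixed point $V_*$, and iterating this inequality with $y=V_*$ gives the rate.

For any policy $\pi$, let $e=V_*-V_\pi$. Then

$$e=UV_*-B_\pi V_\pi\ \ge\ B_\pi V_*-B_\pi V_\pi=\gamma T_\pi e .$$

As before, $\min e\ge\gamma\min e$, so $e\ge0$. For $\pi=\mu^*$ the display is an equality by (2). The same argument then applies to $-e$, and $e=0$.

Hence $V_{\mu^*}=V_*$, and $\mu^*$ satisfies (3) everywhere. Conversely, if $\pi$ satisfies (3) everywhere, then $V_\pi=UV_\pi$. So $V_\pi=V_*$ and $\pi=\mu^{V_\pi}=\mu^*$. ∎

### D. Performance Error Bounds

*Proof of Theorem 3.* Let $c=\frac{|\mathcal A|-1}{2|\mathcal A|}$. Every probability vector $q$ has $1/|\mathcal A|\le\|q\|^2\le1$, so $0\le h(q)\le c$. Therefore $R(\pi)\le J(\pi)\le R(\pi)+\frac{\alpha c}{1-\gamma}$ for every $\pi$, and

$$R(\pi^{sp})\le R(\pi^*)\le J(\pi^*)\le J(\pi^{sp})\le R(\pi^{sp})+\frac{\alpha c}{1-\gamma}.\qquad ∎$$

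With Shannon entropy in place of $h$ and $c=\log|\mathcal A|$, the same chain proves the soft MDP bound [1, Theorem 5].

The bounds $\max z\le\operatorname{spmax}(z)\le\max z+c$ of [1] follow from Lemma 1. For the lower bound, take $q$ concentrated on a largest entry of $z$. For the upper bound, take $q=p(z)$.

## References

[1] K. Lee, S. Choi, and S. Oh, "Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning," arXiv:1709.06293, 2017.

[2] K. Lee, S. Kim, S. Lim, S. Choi, and S. Oh, "Tsallis reinforcement learning: A unified framework for maximum entropy reinforcement learning," arXiv:1902.00137, 2019.

[3] M. Geist, B. Scherrer, and O. Pietquin, "A theory of regularized Markov decision processes," in *Proc. International Conference on Machine Learning*, 2019, arXiv:1901.11275.

[4] C. Ju and G. Lan, "Strongly-polynomial time and validation analysis of policy gradient methods," arXiv:2409.19437, 2024.

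[5] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. International Conference on Machine Learning*, 2002.

[6] W. Wang and M. Á. Carreira-Perpiñán, "Projection onto the probability simplex: An efficient algorithm with a simple proof, and an application," arXiv:1309.1541, 2013.

[7] A. Martins and R. Astudillo, "From softmax to sparsemax: A sparse model of attention and multi-label classification," in *Proc. International Conference on Machine Learning*, 2016.

[8] R. A. Howard, *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[9] M. Held, P. Wolfe, and H. P. Crowder, "Validation of subgradient optimization," *Mathematical Programming*, vol. 6, pp. 62–88, 1974.

[10] M. Blondel, A. F. T. Martins, and V. Niculae, "Learning with Fenchel-Young losses," arXiv:1901.02324, 2019.

[11] B. O'Donoghue, "On the connection between Bregman divergence and value in regularized Markov decision processes," arXiv:2210.12160, 2022.

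[12] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi, "Fast global convergence of natural policy gradient methods with entropy regularization," *Operations Research*, vol. 70, no. 4, 2022.

[13] D. R. Smart, *Fixed Point Theorems*. Cambridge University Press, 1980.
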